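# Multivalid Conformal Prediction without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multivalid conformal prediction, in which coverage must hold given both group membership and the issued threshold. Its sample complexity is known to be $\widetilde\Theta(\varepsilon^{-3})$ when the conformity scores have bounded conditional densities. We determine what happens without that assumption. With between $\ln^4 n$ and $\exp(n^{1/3})$ groups, the minimax expected calibration error from $n$ samples is

$$(1+o(1))\,\frac{4\mathsf G}{\pi}\cdot\frac{\alpha(1-\alpha)}{\ln n},$$

where $\alpha$ is the miscoverage level and $\mathsf G$ is Catalan's constant. Multivalid coverage is therefore attainable for all distributions without ties, but its cost is exponential in $1/\varepsilon$. We find the exact constant for every $L_p$ error with $p<\infty$, and attain it with a deterministic predictor. The algorithm learns a partition of the covariate space, as does that of Kiyani, Pappas and Hassani (2024), and the analysis identifies the quantization error of that partition.

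## 1 Introduction

Let $(X,Y)$ be a covariate and a label drawn from an unknown distribution $\mathcal D$, and let $S=S(X,Y)\in[0,1]$ be a conformity score. A *threshold predictor* assigns a threshold $T\in[0,1]$ to each covariate $x$, possibly at random, and reports the set $\{y:S(x,y)\le T\}$. Split conformal prediction uses $n$ calibration samples to obtain, up to $O(1/n)$, the marginal guarantee

$$\Pr(S\le T)=1-\alpha. \tag{1}$$

A predictor can satisfy (1) by neglecting a subpopulation, or by choosing at random between the full set and the empty set. *Multivalid coverage* (Gupta et al., 2022; Jung et al., 2023) excludes both failures. Given a finite family $\mathcal G$ of groups $g:\mathcal X\to\{0,1\}$, it requires

$$\Pr(S\le T\mid g(X)=1,\;T)=1-\alpha\qquad\text{for all }g\in\mathcal G. \tag{2}$$

This requirement is also called quantile multicalibration. For $1\le p<\infty$, we measure the deviation from it by

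$$\mathrm{Err}_p=\max_{g\in\mathcal G}\|Z_g\|_p,\qquad Z_g=\mathbb E\big[g(X)\big(\mathbf 1\{S\le T\}-(1-\alpha)\big)\,\big|\,T\big]. \tag{3}$$

The case $p=1$ is the expected calibration error.

Guarantee (1) needs only that the scores have no ties. Existing batch guarantees for (2) with many groups also assume that the conditional distribution function of the score is Lipschitz. Under that assumption, Collina et al. (2026) proved that the sample complexity is $\widetilde\Theta(\varepsilon^{-3})$ for polynomially many groups.

Without it, the best bounds we know are their $\widetilde\Omega(\varepsilon^{-3})$ and the bound $O(2^{|\mathcal G|}\varepsilon^{-2})$ from calibrating each membership pattern separately. These do not decide whether the error can tend to zero with even $\ln^4 n$ groups. We close this gap, including the leading constant in the exponent.

**Example.** Let $\alpha=1/2$, and let $X=(X^1,\dots,X^k)$ consist of independent fair bits, each defining a group. Let

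$$S=\sum_{a=1}^k 2^{-a}X^a+\xi,$$

where $\xi\in(0,2^{-k})$ is continuous noise. Partition the covariates by their first $d<k$ bits, and give each cell the midpoint of its dyadic interval.

As a prediction of the *mean* of $S$, this has multicalibration error at most $2^{-d}$. As a *threshold*, it has exact coverage in every cell, yet it never covers a member of the group $\{X^{d+1}=1\}$. Without smoothness, a numerically accurate threshold need not give accurate coverage. The partition must be adapted to the orderings of the scores that the groups can detect.

**Algorithmic Contributions.** Our predictor has the same form as that of Partition Learning Conformal Prediction (PLCP), introduced by Kiyani et al. (2024) for coverage conditional on $X$. PLCP keeps $m$ thresholds and learns a soft assignment of covariates to them through the pinball loss. Its error splits into a quantization term and an estimation term. Section 2 gives an algorithm for (2) that applies the pinball loss to learned features built from the groups, in place of the numerical difference between threshold and score.

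**Theoretical Contributions.** We identify the resulting quantization error as a *ladder margin* $\gamma_M(\mathcal G)$, which bounds the minimax error of every family from both sides. We compute its worst case exactly to first order. This gives the minimax error $(1+o(1))\kappa_p\,\alpha(1-\alpha)/\ln n$, where

$$\kappa_p=\Big(\frac1\pi\int_{\mathbb R}\frac{|u|^p}{\cosh u}\,du\Big)^{1/p},\qquad \kappa_1=\frac{4\mathsf G}{\pi}\approx1.166,\qquad\kappa_2=\frac\pi2 .$$

We also determine, up to logarithmic factors, how the rate for $p=1$ depends on a density bound when one is available.

### 1.1 Related Work

**Multivalid Coverage.** Gupta et al. (2022) and Bastani et al. (2022) obtain online guarantees against smooth adversaries, conditioning on buckets of thresholds. Jung et al. (2023) treat the batch problem, conditioning on the exact threshold, for Lipschitz score distributions. Noarov and Roth (2023) and Hu et al. (2025) treat general elicitable properties under Lipschitz conditions.

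We use two devices from this literature: randomizing between adjacent thresholds at a sign change, and online-to-batch conversion. Our derandomization follows the cell-wise rounding idea used for means by Noarov and Roth (2026). The new step in the upper bound is a count of the score bins in which a sign change can be harmful.

**Lower Bounds.** The closest work is Collina et al. (2026). They show that, on monotone instances, polylogarithmically many groups force a multicalibrated predictor to be accurate pointwise, up to a logarithmic factor. Proposition 3.4 is a version of their reduction. We find its optimal constant and prove that, without smoothness, it gives the exact minimax error.

**The Greater-Than Matrix.** The ladder margin is related to the margin and discrepancy of the greater-than matrix, which have order $1/\ln M$ (Kwapień and Pełczyński, 1970; Forster et al., 2003). Srinivasan and Yehudayoff (2023) use the Hilbert matrix to obtain the constant $\pi/2$ for complex test vectors. Our groups are binary, and we obtain the constants from a theorem of Stein and Weiss (1959) on conjugate functions.

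## 2 Algorithm

**Preliminaries and Notations.** The space $\mathcal X$ is standard Borel. Write $\tau=1-\alpha$, and let $p'$ be the conjugate exponent of $p$. Define

$$r(s,t)=\mathbf 1\{s\le t\}-\tau,\qquad \psi(u)=\max\{\alpha u,-\tau u\}.$$

The pinball loss of a threshold $q$ is $\psi(q-s)=(q-s)\,r(s,q)$. The letter $C$ denotes absolute constants.

On $[-1,1]$, let $\rho(u)=|u|^{p'}/p'$ if $p>1$, and let $\rho=0$ if $p=1$. For $|z|\le1$ we have $|z|^p/p=\max_{|u|\le1}(uz-\rho(u))$. Hence

$$\frac{\mathrm{Err}_p^p}{p}=\max_{g\in\mathcal G}\ \sup_{\sigma:[0,1]\to[-1,1]}\mathbb E\big[g(X)\sigma(T)r(S,T)-\rho(\sigma(T))\big]. \tag{4}$$

**Algorithmic Principles.** As in PLCP, a predictor consists of thresholds $0=q_0<\dots<q_m=1$ and a soft partition $h=(h^0,\dots,h^m)$. At $x$ it issues $q_j$ with probability $h^j(x)$. We call $(q_{b-1},q_b]$ the $b$-th *bin*.

A *test* is a pair $e=(g,\sigma)$ with $g\in\mathcal G$ and $\sigma\in\{-1,-1+\frac1n,\dots,1\}^{m+1}$. There are $K=|\mathcal G|(2n+1)^{m+1}$ tests. The payoff of a test is

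$$u_e(h;x,s)=\sum_{j=0}^m h^j(x)\big[g(x)\sigma_j\,r(s,q_j)-\rho(\sigma_j)\big]\in[-2,1].$$

Let $U_e(h)=\mathbb E\,u_e(h;X,S)$. Each bracket is $2$-Lipschitz in $\sigma_j$, so (4) gives

$$\mathrm{Err}_p^p/p\le\max_eU_e(h)+2/n. \tag{5}$$

A distribution $\mu$ with full support on the tests defines features and scales

$$v_j(x)=\mathbb E_\mu[g(x)\sigma_j],\qquad a_j=\|\sigma_j\|_{L^{p'}(\mu)}\in(0,1].$$

Its average payoff is

$$\mathbb E_\mu u_e(h;x,s)=\sum_{j=0}^m h^j(x)\big[v_j(x)\,r(s,q_j)-\rho(a_j)\big]. \tag{6}$$

Apart from the penalty, this is the PLCP objective with $v_j(x)$ in place of $q_j-s$. We try to send $x$ to a cell whose feature has small pinball loss. Given a tolerance $\gamma\ge0$, define $h_\mu(x)$ by the first applicable rule below, breaking ties by the smallest index.

1. If $\min_j\psi(v_j(x)/a_j)\le\gamma$, choose a minimizer.
2. If $v_0(x)>0$, choose $0$. Otherwise, if $v_m(x)<0$, choose $m$.
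3. If $v_{b-1}(x)>0>v_b(x)$ for some $b$, mix $b-1$ and $b$ so that $h^{b-1}v_{b-1}+h^bv_b=0$.
4. Otherwise there is a unique $b=b(x)\in\{1,\dots,m\}$ with $v_j(x)<0$ for $j<b$ and $v_j(x)>0$ for $j\ge b$. Mix $b-1$ and $b$ as in rule 3, and call $x$ *critical*.

These rules are exhaustive, because no $v_j(x)$ vanishes when rule 1 fails.

**The Algorithm.** We alternate between updating the features and updating the partition. Split the data into four blocks of size $N=\lfloor n/4\rfloor$. The last two are used only by the deterministic variant in Appendix C.

> **Algorithm 1: Multivalid Partition Learning**
>
> **Require:** data, groups $\mathcal G$, number of bins $m$, tolerance $\gamma$.
>
> 1. Let $\nu=\lfloor N/m\rfloor$. Sort $m\nu-1$ scores from the first block. For $1\le j<m$, let $q_j$ be the $(j\nu)$-th smallest.
> 2. Let $(X_t,S_t)_{t\le N}$ be the second block and $\lambda=\sqrt{\ln K/N}$. For $t=1,\dots,N$, set
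> $$\mu_t(e)\propto\exp\Big(\lambda\sum_{t'<t}u_e(h_{t'};X_{t'},S_{t'})\Big),\qquad h_t=h_{\mu_t}.$$
> 3. Set $\bar h=\frac1N\sum_t h_t$.
>
> **Ensure:** the prediction set $\{y:S(x,y)\le q_j\}$, with $j\sim\bar h(x)$.

**Remark 2.1.** Under $\mu_t$, the coordinates of $\sigma$ are independent given $g$. The algorithm therefore needs only polynomially many arithmetic operations in $n$ and $|\mathcal G|$.

## 3 Theoretical Results

We work under two assumptions. Proofs are in Appendix C. In asymptotic statements, $\alpha\in(0,1)$ and $p$ are fixed.

**Assumption 3.1.** The calibration points are independent draws from $\mathcal D$.

**Assumption 3.2.** The marginal law of $S$ has no atoms.

Some condition on ties is unavoidable: if $S$ is constant, every threshold has coverage $0$ or $1$.

Let $R_n(\mathcal G)$ be the infimum, over learners, of the supremum of $\mathbb E\,\mathrm{Err}_p$ over these distributions. Both the learner and its predictor may be randomized. Let $R_{n,k}$ be the supremum of $R_n(\mathcal G)$ over all covariate spaces and all families of at most $k$ groups.

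### 3.1 Infinite data

We first define the quantization error. It measures how strongly the groups can express a linear order on $M$ covariates.

**Definition 3.3.** A *ladder of length $M$* consists of points $x_1,\dots,x_M$ and a finitely supported random pair $(g,\sigma)\in\mathcal G\times\mathbb R^{M+1}$ with $\|\sigma_j\|_{p'}\le1$ for $j=0,\dots,M$. With $w_{ij}=\mathbb E[g(x_i)\sigma_j]$, its *margin* is

$$\min_{1\le i\le M,\ 0\le j\le M}\ w_{ij}\big(\mathbf 1\{i\le j\}-\tau\big).$$

The supremum of these margins is denoted $\gamma_M(\mathcal G)$.

Margin at least $\gamma$ means that $w_{ij}\ge\gamma/\alpha$ for $i\le j$ and $w_{ij}\le-\gamma/\tau$ for $i>j$. If $\gamma>0$, the points are necessarily distinct.

On a ladder, multivalid coverage forces coverage conditional on $X$. Define

$$\chi(u)=\max\Big\{\frac{u-\tau}{\alpha},\frac{\tau-u}{\tau}\Big\}.$$

Then $\chi(u)\ge|u-\tau|$ and $\chi(0)=\chi(1)=1$.

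**Proposition 3.4.** *Let $X=x_I$ be uniform on a ladder of margin $\gamma>0$. Suppose that the distribution functions $F_i$ of $S$ given $X=x_i$ satisfy $F_1\ge\dots\ge F_M$. Then every predictor satisfies*

$$\mathrm{Err}_p\ge\gamma\,\mathbb E\,\chi(F_I(T)).$$

The next theorem determines the largest possible margin.

**Theorem 3.5.** *(a) For every $\mathcal G$ and every $M\ge2$,*

$$\gamma_M(\mathcal G)\le\frac{\kappa_p\,\alpha(1-\alpha)}{\ln(eM/\pi)}.$$

*(b) As $M\to\infty$, there are families of at most $\ln^{7/2}M+2$ groups on $\{1,\dots,M\}$ with*

$$\gamma_M(\mathcal G)\ge(1-o(1))\frac{\kappa_p\,\alpha(1-\alpha)}{\ln M}.$$

### 3.2 Finite data

The ladder margin controls the minimax error of each individual family.

**Theorem 3.6.** *Let $\mathcal G$ be any finite family.*

*(a) For every $M\ge n$, we have $R_n(\mathcal G)\ge(1-n/M)\,\gamma_M(\mathcal G)$.*

*(b) Let $2\le M\le m\le n/4$ and $\gamma\ge\gamma_M(\mathcal G)$. Put $\Delta=(m\ln n+\ln|\mathcal G|)/n$. Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*

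$$\mathbb E\,\mathrm{Err}_p^p\le\gamma^p+p\,\frac Mm+Cp\,\Delta^{1/2}.$$

*(c) A variant of the algorithm returns a deterministic function $T(x)$ and satisfies (b) with $\Delta^{1/4}$ in place of $\Delta^{1/2}$.*

For example, take $p=1$, and let $\Lambda\ge1$ be the greatest length of a ladder with margin above $\varepsilon$. Error $\varepsilon/2$ requires more than $\Lambda/2$ samples. Error $2\varepsilon$ is attainable with $\widetilde O(\Lambda\varepsilon^{-3}+\varepsilon^{-2}\ln|\mathcal G|)$ samples.

Theorem 3.5(a) supplies a valid tolerance for all families, so the learner need not compute $\gamma_M(\mathcal G)$. Combining the two theorems gives the main result.

**Corollary 3.7.** *Uniformly over $\ln^4n\le k\le\exp(n^{1/3})$,*

$$R_{n,k}=(1+o(1))\,\frac{\kappa_p\,\alpha(1-\alpha)}{\ln n}.$$

*The same holds if predictors must be deterministic. For each fixed $c>4$, the least sample size $n(\varepsilon)$ that gives expected error at most $\varepsilon$ for all families of at most $\varepsilon^{-c}$ groups satisfies*

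$$n(\varepsilon)=\exp\Big((1+o(1))\,\frac{\kappa_p\,\alpha(1-\alpha)}{\varepsilon}\Big).$$

For $p\le2$, multicalibration of a bounded mean needs only $\widetilde\Theta(\varepsilon^{-3})$ samples in this normalization (Collina et al., 2026). Quantiles are thus exponentially harder than means.

The last theorem describes the transition between the smooth and the general problem. Let $R_{n,k}^L$ be the minimax error when the conditional densities of $S$ are bounded by $L$.

**Theorem 3.8.** *Let $p=1$, $4\le L\le n$ and $\ln^4n\le k\le\exp(n^{1/3})$. There is $c_\alpha>0$, depending only on $\alpha$, such that for all large $n$,*

$$\frac{c_\alpha}{\ln n}\Big(\frac Ln\Big)^{1/3}\le R^L_{n,k}\le C\Big(\frac{L\ln n}{n}\Big)^{1/3}.$$

The upper bound here is the standard argument for smooth scores. The lower bound shows that its dependence on $L$ is necessary.

### 3.3 Implied Coverage Guarantees

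Let $g\in\mathcal G$, and let $V$ be any measurable set of thresholds with $\Pr(g(X)=1,\,T\in V)\ge\delta$. Definition (3) gives

$$\big|\Pr(S\le T\mid g(X)=1,\,T\in V)-(1-\alpha)\big|\le\mathrm{Err}_1/\delta .$$

Jung et al. (2023) use the differently normalized error $Q=\max_g\mathbb E\big[Z_g^2/\mathbb E[g(X)\mid T]\big]$, with $0/0=0$. Since $|Z_g|\le\mathbb E[g(X)\mid T]\le1$, we have

$$\mathrm{Err}_2^2\le Q\le\mathrm{Err}_1 .$$

In the regime of Corollary 3.7, the minimax value of $Q$ therefore lies between the orders $1/\ln^2n$ and $1/\ln n$. Their guarantee is attainable without smoothness, but not with polynomially many samples. We do not determine the exact power of the logarithm for $Q$.

## Appendix A: Remarks

**Remark A.1.** Kiyani et al. (2024) suggest that quantization could lead to impossibility results for conditional coverage. For multivalid coverage it determines the rate. Even when $\mathcal D$ is known, the worst-case error of the best predictor with $m$ thresholds is $(1+o(1))\kappa_p\alpha(1-\alpha)/\ln m$.

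For the upper bound, let $n\to\infty$ in Theorem 3.6(b), with $M=\lfloor me^{-\sqrt{\ln m}}\rfloor$. For the lower bound, use the ladder of Theorem 3.5(b) with $M=\lceil m\ln m\rceil$, and give its points disjoint, increasing score intervals. The thresholds meet at most $m$ of these intervals, so $\mathbb E\chi(F_I(T))\ge1-m/M$ in Proposition 3.4.

**Remark A.2.** Adding noise $\xi$ to the scores enforces smoothness, but changes the guarantee. The threshold applied to the original score is then $T-\xi$, whereas coverage is conditioned only on $T$. Our results concern conditioning on the threshold that actually defines the reported set.

## Appendix B: Additional Lemmas

We use two standard facts (Cesa-Bianchi and Lugosi, 2006, Chapter 2 and Appendix A).

**(F1)** For $K$ experts with gains in an interval of length $3$, exponential weights with rate $\sqrt{\ln K/N}$ has regret at most $3\sqrt{N\ln K}$ after $N$ rounds.

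**(F2)** Suppose each of $K$ random variables is a sum of martingale differences whose $t$-th term has absolute value at most $c_t$. Then their expected maximum is at most $(2\ln K\sum_tc_t^2)^{1/2}$.

Norms and inner products on the circle refer to the uniform probability measure. The conjugate function of $f$ is written $\tilde f$. Conjugation is linear, annihilates constants, and sends $\cos\ell\theta$ to $\sin\ell\theta$.

**Lemma B.1** (Stein and Weiss, 1959). *Let $f$ be the indicator of a finite union of arcs of total measure $a$. Then $\|\tilde f\|_p\le\kappa_p/\pi$, with equality when $a=1/2$.*

*Proof.* Let $F$ be analytic in the disc, with real part the Poisson integral of $f$ and with $F(0)=a$. Its radial limits are $f+i\tilde f$ almost everywhere.

Since $0\le\operatorname{Re}F\le1$, the function $\sin(\pi F)$ has nonnegative real part. Its radial limits are $iW$, where $W=\cos(\pi f)\sinh(\pi\tilde f)$. For $t\ge0$, the mean value property of the bounded analytic function $e^{-t\sin\pi F}$ gives

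$$\mathbb E\,e^{-itW}=e^{-t\sin\pi a}.$$

So $W$ is distributed as $\sin(\pi a)$ times a standard Cauchy variable. Consequently $\pi|\tilde f|=\operatorname{arsinh}|W|$ is stochastically largest at $a=1/2$. In that case $\operatorname{arsinh}W$ has density $1/(\pi\cosh u)$. ∎

The next lemma takes the place of the smoothness assumption.

**Lemma B.2.** *Let $\mu$ have full support on the tests.*

*(a) For all $x$ and all $s\in(0,1]$,*

$$\mathbb E_\mu u_e(h_\mu;x,s)\le\gamma^p/p+\mathbf 1\{x\text{ is critical and }s\text{ lies in bin }b(x)\}.$$

*(b) If $\gamma\ge\gamma_M(\mathcal G)$, then $b(x)$ takes fewer than $M$ values over all critical $x$.*

*Proof.* (a) We use (6). Under rule 1, $v_jr(s,q_j)\le\psi(v_j)\le\gamma a_j$. Young's inequality gives $\gamma a_j-\rho(a_j)\le\gamma^p/p$; for $p=1$, use $a_j\le1$.

Under rule 2 the payoff is nonpositive, because $r(s,q_0)=-\tau$ and $r(s,q_m)=\alpha$.

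Under rules 3 and 4, the choice of the mixture gives

$$h^{b-1}v_{b-1}r(s,q_{b-1})+h^bv_br(s,q_b)=h^bv_b\,\mathbf 1\{q_{b-1}<s\le q_b\}.$$

This is nonpositive under rule 3, and at most the indicator under rule 4. The penalty only lowers the payoff.

(b) Suppose that critical points $x_1,\dots,x_M$ have indices $b_1<\dots<b_M$. Put $b_0=0$ and $\sigma'_j=\sigma_{b_j}/a_{b_j}$. With $(g,\sigma)\sim\mu$, the pair $(g,\sigma')$ defines a ladder with

$$w_{ij}=v_{b_j}(x_i)/a_{b_j}.$$

By rule 4, $w_{ij}$ is positive for $i\le j$ and negative for $i>j$. Therefore $w_{ij}(\mathbf 1\{i\le j\}-\tau)=\psi(w_{ij})$. Each of these finitely many numbers exceeds $\gamma$, since rule 1 failed at $x_i$. This contradicts $\gamma\ge\gamma_M(\mathcal G)$. ∎

## Appendix C: Proofs of Section 3

### Proof of Proposition 3.4

Let $J(t)$ be the number of indices $i$ with $F_i(t)\ge\tau$. By the ordering, $F_i(t)\ge\tau$ exactly when $i\le J(t)$. The margin condition then gives

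$$w_{i,J(t)}\,(F_i(t)-\tau)\ge\gamma\,\chi(F_i(t))\qquad\text{for all }i,t.$$

Draw the ladder's pair $(g,\sigma)$ independently of $(X,S,T)$. Since $S$ and $T$ are independent given $X$,

$$\gamma\,\mathbb E\chi(F_I(T))\le\mathbb E\big[g(X)\sigma_{J(T)}r(S,T)\big]=\mathbb E\big[\sigma_{J(T)}Z_g\big].$$

Independence gives $\|\sigma_{J(T)}\|_{p'}\le1$ and $\mathbb E|Z_g|^p\le\mathrm{Err}_p^p$. Hölder's inequality completes the proof. ∎

### Proof of Theorem 3.5

**Part (a).** Fix a ladder of margin $\gamma>0$. We place it on the circle and test it against the conjugate function.

Let $\theta_j=j\pi/M$. The conjugate function of the indicator of $(-\theta_j,\theta_j)$ is

$$\Phi_j(\theta)=\frac1\pi\ln\left|\frac{\sin((\theta+\theta_j)/2)}{\sin((\theta-\theta_j)/2)}\right|.$$

In particular, $\Phi_0=\Phi_M=0$.

Fix $\theta\in(0,\pi)$ outside the grid. The derivative of this expression in the variable $t=\theta_j$ is $\sin\theta/(\pi(\cos t-\cos\theta))$. It is positive for $t<\theta$ and negative for $t>\theta$. The sequence $\Phi_0(\theta),\dots,\Phi_M(\theta)$ is therefore unimodal. If $J=J(\theta)$ is its first maximizer, then $\Phi_i-\Phi_{i-1}$ is nonnegative for $i\le J$ and nonpositive for $i>J$.

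For a group $g$, let $f_g$ be the even function equal to $g(x_i)$ on $\theta_{i-1}\le|\theta|<\theta_i$. Then $\tilde f_g=\sum_ig(x_i)(\Phi_i-\Phi_{i-1})$. Applying the margin condition and telescoping on each side of $J$,

$$\mathbb E\big[\sigma_J\tilde f_g(\theta)\big]=\sum_{i=1}^Mw_{iJ}(\Phi_i-\Phi_{i-1})\ge\frac\gamma\alpha\Phi_J+\frac\gamma\tau\Phi_J=\frac{\gamma\,\Phi_J(\theta)}{\alpha\tau}. \tag{7}$$

Average (7) over $\theta$ uniform on $(0,\pi)$. Since $|\tilde f_g|$ is even, Hölder's inequality and Lemma B.1 bound the average of the left side by $\kappa_p/\pi$.

For the right side, let $\theta_*$ be the grid point nearest to $\theta$. Concavity of the sine gives $\sin((\theta+\theta_*)/2)\ge\frac12\sin\theta$. Hence

$$\pi\Phi_J(\theta)\ge\ln\sin\theta-\ln|\theta-\theta_*|.$$

The average of $\ln\sin\theta$ is $-\ln2$. The distance $|\theta-\theta_*|$ is uniform on $[0,\pi/(2M)]$, so the average of $-\ln|\theta-\theta_*|$ is $1+\ln(2M/\pi)$. Thus $\pi\Phi_J$ has average at least $\ln(eM/\pi)$, which proves (a).

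**Part (b).** Fix $\eta\in(0,1/2)$. Let $f$ be the $2\pi$-periodic indicator of $(-\pi/2,\pi/2)$. The function $\tilde f$ is odd, and Lemma B.1 gives $\|\tilde f\|_p=\kappa_p/\pi$. There is therefore an odd trigonometric polynomial $\zeta$ with

$$\|\zeta\|_{p'}\le1,\qquad\langle\zeta,\tilde f\rangle\ge(1-\eta)\kappa_p/\pi .$$

Indeed, take a Fejér mean of high order of $\operatorname{sign}(\tilde f)|\tilde f|^{p-1}/\|\tilde f\|_p^{p-1}$. Fejér averaging is self-adjoint, contracts $L^{p'}$, and converges in $L^p$.

Let $\phi$ be uniform on the circle. Expanding $f$ in cosines and $\zeta$ in sines gives a finite sum

$$\mathbb E[f(\phi)\zeta(\phi+y)]=\sum_{\ell\ge1} c_\ell\sin\ell y,\qquad\text{with}\quad\sum_\ell c_\ell=\langle\zeta,\tilde f\rangle .$$

Put $A=\ln M$. Draw $\omega$ independently of $\phi$, with density proportional to $1/\omega$ on $[1/(AM),A]$. Define

$$g(i)=f(\omega i+\phi),\qquad\sigma_j=\zeta\big(\omega(j+\tfrac12)+\phi\big).$$

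The number $y=j+\frac12-i$ satisfies $\frac12\le|y|\le M$, and it is positive exactly when $i\le j$. We have

$$\mathbb E[g(i)\sigma_j]=\frac1{\ln(A^2M)}\sum_\ell c_\ell\int_{1/(AM)}^A\frac{\sin\ell\omega y}{\omega}\,d\omega=\operatorname{sign}(y)\,\frac{\frac\pi2\langle\zeta,\tilde f\rangle+O(1/A)}{\ln(A^2M)}.$$

The last step uses $\int_0^\infty\frac{\sin u}u\,du=\frac\pi2$, together with the bounds $a$ and $2/b$ on the integrals over $[0,a]$ and $[b,\infty)$. The implied constant depends only on $\zeta$.

Replace the law of $(g,\sigma)$ by the empirical law of $\lceil\ln^{7/2}M\rceil$ independent copies. By Hoeffding's inequality and a union bound over $O(M^2)$ bounded variables, some realization changes every $\mathbb E[g(i)\sigma_j]$ by $O(\ln^{-5/4}M)$. When $p>1$, we require the same of every $\mathbb E|\sigma_j|^{p'}$. When $p=1$, the bound $|\sigma_j|\le1$ always holds.

After dividing $\sigma$ by $1+o(1)$, we obtain for large $M$

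$$\|\sigma_j\|_{p'}\le1,\qquad\operatorname{sign}(y)\,w_{ij}\ge\beta:=\frac{(1-2\eta)\kappa_p}{2\ln M}.$$

Finally, with probability $\beta/(1+\beta)$, replace the pair by $g\equiv1$ and $\sigma\equiv\tau-\alpha$. This preserves the norm constraints and changes $w_{ij}$ to

$$\frac{w_{ij}+(\tau-\alpha)\beta}{1+\beta}.$$

The new entries are at least $2\tau\beta/(1+\beta)$ for $i\le j$, and at most $-2\alpha\beta/(1+\beta)$ for $i>j$. The margin is therefore at least $2\alpha\tau\beta/(1+\beta)$. Let $\mathcal G$ consist of the groups used. Since $\eta$ was arbitrary, (b) follows. ∎

### Proof of Theorem 3.6

**Part (a).** If $\gamma_M(\mathcal G)=0$, there is nothing to prove. Otherwise, take a ladder of margin $\gamma>0$, and let $X$ be uniform on its points.

Divide each interval $[(i-1)/M,i/M]$ into $B$ equal pieces. Choose one piece uniformly at random, independently for each $i$, and let $S$ given $X=x_i$ be uniform on it. Every resulting distribution satisfies Assumption 3.2 and the ordering in Proposition 3.4.

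The point $x_i$ is absent from the sample with probability at least $1-n/M$. On that event, its piece is uniform and independent of the learned predictor. A threshold issued at $x_i$ then lies in the interior of that piece with probability at most $1/B$. Otherwise $F_i(T)\in\{0,1\}$, so $\chi(F_i(T))=1$.

Averaging Proposition 3.4 over the choice of pieces gives

$$\mathbb E\,\mathrm{Err}_p\ge\gamma\,(1-n/M)(1-1/B).$$

Some fixed choice attains at least this average. Let $B\to\infty$ and take the supremum over ladders.

**Part (b).** Let $P_b$ be the probability of bin $b$, and set $D=\sum_b|P_b-1/m|$. By Assumption 3.2, $P_b$ has the law $\mathrm{Beta}(\nu,(m-1)\nu)$. Its mean is $1/m$ and its variance is at most $1/(m^2\nu)$. Thus

$$\mathbb ED\le\nu^{-1/2}\le C\sqrt{m/n}.$$

Every collection of fewer than $M$ bins has probability at most $M/m+D$. The point $(X_t,S_t)$ is independent of $\mu_t$ and the thresholds. Both parts of Lemma B.2 therefore give

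$$\mathbb E\big[\mathbb E_{\mu_t}u_e(h_t;X_t,S_t)\big]\le\gamma^p/p+M/m+\mathbb ED. \tag{8}$$

By linearity of $U_e$ and (F1),

$$\max_eU_e(\bar h)\le\frac1N\sum_t\mathbb E_{\mu_t}u_e(h_t;X_t,S_t)+3\sqrt{\frac{\ln K}N}+\max_e\frac1N\sum_t\big[U_e(h_t)-u_e(h_t;X_t,S_t)\big].$$

The terms of the last sum are martingale differences bounded by $3$. Apply (F2), (8) and $\ln K\le Cn\Delta$ to obtain

$$\mathbb E\max_eU_e(\bar h)\le\gamma^p/p+M/m+C\sqrt\Delta. \tag{9}$$

Together with (5), this proves (b).

**Part (c).** We may assume $\Delta\le1$, since $\mathrm{Err}_p\le1$. Identify $\mathcal X$ with a Borel subset of $[0,1]$. Let $H$ be the set of the first $N_0=\min\{N,\lceil n\sqrt\Delta\rceil\}$ covariates of the third block. We treat $H$ and its complement separately.

*Points in $H$.* If $x\in H$ occurs $n_x\ge1$ times in the fourth block, let $T(x)$ be the $\lceil\tau n_x\rceil$-th smallest of its scores. If it does not occur, let $T(x)=1$.

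When $P(x):=\Pr(X=x)>0$, the conditional distribution function $F_x$ is continuous by Assumption 3.2. The mean and variance of a uniform order statistic give

$$\mathbb E\big[|F_x(T(x))-\tau|\ \big|\ n_x\big]\le2/\sqrt{n_x+1}.$$

The count $n_x$ is binomial, so $\mathbb E[1/(n_x+1)]\le1/(NP(x))$. Jensen's inequality and Cauchy–Schwarz yield

$$\mathbb E\sum_{x\in H}P(x)\,|F_x(T(x))-\tau|\le2\sqrt{N_0/N}\le C\Delta^{1/4}. \tag{10}$$

*Points outside $H$.* Run Algorithm 1 with every payoff multiplied by $\mathbf 1\{x\notin H\}$. The bound of Lemma B.2(a) remains valid because its right side is nonnegative. Hence (9) holds for these restricted payoffs.

The points of $H$ divide $\mathcal X\setminus H$ into intervals $I_c$. If two fresh covariates fall in the same interval, they are adjacent among all $N_0+2$ sampled covariates, with ties broken at random. By exchangeability,

$$\mathbb E\sum_c\Pr(X\in I_c)^2\le\frac2{N_0+2}.$$

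During training, draw one independent uniform variable $\xi_c\in(0,1)$ for each interval. For $x\in I_c$, set $T(x)=q_j$, where $j$ is the least index with $\bar h^0(x)+\dots+\bar h^j(x)\ge\xi_c$. This completes the definition of a fixed function $T$.

Condition on the data. The restricted population payoff of each test is now a sum of independent contributions, one per interval. Its mean is the restricted payoff of $\bar h$, and the $c$-th contribution differs from its mean by at most $3\Pr(X\in I_c)$. By (F2) and Jensen's inequality, rounding increases the expected maximum payoff by at most

$$C\sqrt{\ln K/N_0}\le C\Delta^{1/4}. \tag{11}$$

Finally, split the expectation in (4) over $H$ and its complement. The first part is at most the sum in (10). The second is at most the maximum restricted payoff plus $2/n$. Adding (9), (10) and (11) proves (c). ∎

### Proof of Corollary 3.7

For the lower bound, take $M=\lceil n\ln n\rceil$. The family in Theorem 3.5(b) has at most $\ln^4n$ groups for large $n$. Apply Theorem 3.6(a), noting that $n/M\to0$ and $\ln M\sim\ln n$.

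For the upper bound, take

$$m=\lfloor ne^{-\sqrt{\ln n}}\rfloor,\qquad M=\lfloor ne^{-2\sqrt{\ln n}}\rfloor,\qquad\gamma=\frac{\kappa_p\alpha\tau}{\ln(eM/\pi)}.$$

Theorem 3.5(a) shows that this tolerance is valid. Both $M/m$ and $\Delta^{1/4}$ decay faster than every power of $1/\ln n$. Theorem 3.6(c) and Jensen's inequality therefore give $\mathbb E\,\mathrm{Err}_p\le(1+o(1))\gamma$, and again $\ln M\sim\ln n$.

For the sample complexity, fix $\eta\in(0,1)$ and let $n_\pm=\lceil\exp((1\pm\eta)\kappa_p\alpha\tau/\varepsilon)\rceil$. For small $\varepsilon$, the value $k=\lfloor\varepsilon^{-c}\rfloor$ lies in the stated range for both sizes, so $R_{n_+,k}<\varepsilon<R_{n_-,k}$. The claim follows because $R_{n,k}$ is nonincreasing in $n$. ∎

### Proof of Theorem 3.8

**Upper bound.** Run steps 2 and 3 of Algorithm 1 with $q_j=j/m$ and $\gamma=0$. Every bin has conditional probability at most $L/m$, so Lemma B.2(a) bounds the left side of (8) by $L/m$. The rest of that proof gives

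$$\mathbb E\,\mathrm{Err}_1\le L/m+C\sqrt\Delta.$$

Choose $m=\lceil(L^2n/\ln n)^{1/3}\rceil$.

**Lower bound.** Put $M=\lceil(nL^2)^{1/3}\rceil\le n$ and $\delta=L/(8M)$. Then

$$\tfrac1{16}(L/n)^{1/3}\le\delta\le\tfrac18.$$

Restrict the ladder of length $n$ from Theorem 3.5(b) to its first $M$ points and to the columns $0,\dots,M$. For large $n$, its margin is at least $\alpha\tau/\ln n$. Let $X$ be uniform on these points.

Let $W$ have density $f(z)=2\sin^2(\pi z)$ on $[0,1]$ and distribution function $F_W$. For a uniformly random $b\in\{0,1\}^M$, let the score given $X=x_i$ be

$$S=\frac{2i-2+b_i}{4M}+\frac{2W}L .$$

These laws are supported in $[0,1]$, have densities at most $L$, and satisfy the ordering in Proposition 3.4.

Changing $b_i$ amounts to shifting $W$ by $\delta$, and

$$\int\big(\sqrt{f(z)}-\sqrt{f(z-\delta)}\big)^2dz\le\delta^2\int\big((\sqrt f)'\big)^2=\pi^2\delta^2 .$$

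The squared Hellinger distance between the two laws of the whole sample is thus at most $n\pi^2\delta^2/M\le\pi^2/64$. Their total variation distance is at most $\pi/8<1/2$.

For every $z$, one of $z$ and $z-\delta$ is at distance at least $\delta/2$ from $F_W^{-1}(\tau)$. The density $f$ is positive and continuous at that quantile. So there is $c>0$, depending only on $\alpha$, with

$$|F_W(z)-\tau|+|F_W(z-\delta)-\tau|\ge c\delta\qquad\text{for all }z.$$

Fix all bits except $b_i$. The two laws of the threshold issued at $x_i$ have a common part of mass at least $1/2$. Integrating the last inequality over that part shows that $\mathbb E[|F_i(T)-\tau|\mid X=x_i]$, averaged over the sample and $b_i$, is at least $c\delta/4$.

Average over $i$ and the remaining bits. Proposition 3.4 then gives

$$R^L_{n,k}\ge\frac{\alpha\tau}{\ln n}\cdot\frac{c\delta}4\ge\frac{c\,\alpha\tau}{64\ln n}\Big(\frac Ln\Big)^{1/3}.\qquad∎$$
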